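\documentclass[a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bT}{\bm{T}}
\newcommand{\bF}{\bm{F}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bta}{\bm{\eta}}
\newcommand{\bth}{{\bm{\theta}}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bLa}{\bm{\Lambda}}
\newcommand{\bSi}{\bm{\Sigma}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\title{The geometry of the MAP partition beyond exponential families}
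\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rajkowski and Noble showed that in a conjugate exponential Bayesian Mixture
Model any two clusters of the maximum a posteriori (MAP) partition are
separated by an affine function of the sufficient statistic. We show that
sufficiency is not needed. Separation holds in every $q$-exponential family
with $0\le q\le 2$, for every non-degenerate base distribution and every
exchangeable prior on partitions. In particular, in dimension at least two the
MAP clusters of Student mixtures with any fixed number of degrees of freedom
are separated by quadrics. The range of $q$ is exact, and its endpoints
correspond to the Epanechnikov and Cauchy densities. We also prove a converse:
under smoothness and a rank condition, the $q$-exponential families with
$0\le q\le2$ and a projective statistic are the only component families whose
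MAP partitions are linearly separable for all priors.
\end{abstract}

\section{Introduction}

A Bayesian Mixture Model, such as the Dirichlet Process Mixture of
\citet{Antoniak}, yields a posterior distribution on the partitions of a data
set. Its mode, the \emph{MAP partition}, is a common estimate of the cluster
structure. The component parameters are integrated out, so this partition does
not come with a classification rule, and it is not evident that its clusters
occupy separate regions of the observation space.

\smallskip
Results of this type are known for exponential components. \citet{Dahl}
identified univariate product partition models in which the MAP clusters are
intervals. \citet{Raj} proved linear separability for the multivariate Normal
Dirichlet Process Mixture with known covariance. The most general statement we
know of is due to \citet{RN}: in a conjugate exponential model with sufficient
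statistic $\bT$ and an exchangeable prior on partitions, any two MAP clusters
are separated by an affine function of $\bT$. Their proof rests on the fact
that the log marginal likelihood of a cluster of given size is a convex
function of $\sum_i\bT(\bx_i)$. The same mechanism appears in the theory of
optimal partitions \citep{BHR}.

\smallskip
Many component families used in practice have no such reduction. The main
example is the Student family, a standard tool of robust clustering
\citep{PM}. It belongs to the \emph{$q$-exponential families}, in which the
exponential function is replaced by a power \citep{Naudts,WZ}.
Divergence-based clustering and Voronoi diagrams have been studied for these
and related families \citep{ANW,Nielsen}, but we are not aware of any
separation theorem for their MAP partitions.

\smallskip
The aim of this article is to find out how far the separation property extends.
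Theorem~\ref{thm:main} proves it for all $q$-exponential families with
$0\le q\le2$; the theorem of Rajkowski and Noble is contained in the case
$q=1$. Convexity in the sum of the statistics is replaced by an inequality for
random probability vectors (Lemma~\ref{lem:key}). Theorem~\ref{thm:converse}
shows that, among regular multivariate families, no further extension is
possible for linear separability. Theorem~\ref{thm:ell} shows that the same
range of $q$ is exact for quadratic separability in the elliptical models which
deform the Normal one.

\section{Formal statement of the results}

\textbf{Notation.} Vectors and matrices are printed in bold. The data are
$\bfx=(\bx_1,\ldots,\bx_n)$, and $\bfx_I=(\bx_i)_{i\in I}$ for
$I\subseteq[n]=\{1,\ldots,n\}$. We write $u_+=\max(u,0)$. It is convenient to
use $\rho=1-q$ in place of $q$, so that $0\le q\le2$ becomes $|\rho|\le1$.

\subsection{Bayesian Mixture Models and the MAP partition}

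Let $\{g_\bth\colon\bth\in\Theta\}$ be a measurable family of probability
densities with respect to a $\sigma$-finite measure on $\cX\subseteq\R^d$. Let
the \emph{base distribution} $\pi$ be a probability measure on $\Theta$. Let
$p_n$ be an \emph{exchangeable} distribution on the partitions of $[n]$, that
is, one which depends only on the sizes of the blocks. In the Bayesian Mixture
Model a partition $\cI$ is drawn from $p_n$, its blocks (clusters) receive
independent parameters from $\pi$, and the observations are drawn independently
from the densities of their blocks. The posterior probability of $\cI$ is
proportional to the \emph{score}
\begin{equation}\label{eq:score}
S(\cI)=p_n(\cI)\prod_{I\in\cI}f(\bfx_I),\qquad
f(\bfx_I)=\int_\Theta\prod_{i\in I}g_\bth(\bx_i)\,\pi(d\bth).
\end{equation}
We consider only data for which all $f(\bfx_I)$ are finite and some partition
has a positive score. If $f(\bfx_I)>0$, then $\pi_I$ denotes the posterior
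distribution of $\bth$ given $\bfx_I$, and $\E_I$ the corresponding
expectation.

Any mixture with finitely or infinitely many weights, deterministic or random
and independent of the parameters, induces an exchangeable $p_n$. For the
Dirichlet Process,
$p_n(\cI)\propto\alpha^{|\cI|}\prod_{I\in\cI}(|I|-1)!$.

\begin{dfn}
A \emph{MAP partition} is a maximiser of $S$. A partition is
\emph{swap-stable} if its score is positive and cannot be increased by
exchanging two indices that lie in different clusters.
\end{dfn}

Every MAP partition is swap-stable. Observations which the model cannot tell
apart need not be separable, and the next definition excludes them.

\begin{dfn}\label{dfn:dist}
The base distribution \emph{distinguishes} the data if for all $i\ne j$ and
$c>0$ the set
\[
\{\bth\colon g_\bth(\bx_i)=c\,g_\bth(\bx_j)>0\}
\]
has $\pi$-measure zero. If $g_\bth(\bx_i)>0$ for all $\bth$ and $i$, we require
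only that its measure be less than one.
\end{dfn}

\subsection{Specification of the deformed exponential models}

Put $\exp_0(u)=e^u$ and $\exp_\rho(u)=(1+\rho u)_+^{1/\rho}$ for $\rho\ne0$.
When $\rho<0$ the argument is required to satisfy $1+\rho u>0$.

\begin{dfn}
The component family is \emph{deformed exponential with index $\rho$} and
statistic $\bT\colon\cX\to\R^p$ if
\begin{equation}\label{eq:family}
g_\bth(\bx)=h(\bx)\exp_\rho\big\{\bT(\bx)^\top\bta(\bth)-B(\bth)\big\}
\end{equation}
for some measurable $h\colon\cX\to[0,\infty)$, $\bta\colon\Theta\to\R^p$ and
$B\colon\Theta\to\R$.
\end{dfn}

For $\rho=0$ these are the exponential families. For $\rho\neq 0$ the
definition says that $g_\bth/h$ is the power $1/\rho$ of the positive part of
an affine function of $\bT$. Any normalising factor can be absorbed into this
affine function. For $\rho>0$ the support may depend on $\bth$.

\subsection{Main results}

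\begin{dfn}
A partition is \emph{$\bT$-linearly separable} if for any two of its clusters
$I\ne J$ some affine function is positive at all $\bT(\bx_i)$, $i\in I$, and
negative at all $\bT(\bx_j)$, $j\in J$. We say \emph{linearly} separable when
$\bT(\bx)=\bx$, and \emph{quadratically} separable when
$\bT(\bx)=(\bx,\bx\bx^\top)$.
\end{dfn}

\begin{thm}\label{thm:main}
Let the component family be \eqref{eq:family} with $|\rho|\le1$. Let $p_n$ be
any exchangeable prior and $\pi$ any base distribution which distinguishes the
data. Then every swap-stable partition, and in particular every MAP partition,
is $\bT$-linearly separable.
\end{thm}
\begin{proof} See Section~\ref{sec:pmain}. \end{proof}

Suppose that $\rho=0$ and that the law of $\bta$ is not carried by a
hyperplane, as is implied by the strict convexity used by \citet{RN}. Then
$\pi$ distinguishes the data exactly when the points $\bT(\bx_i)$ are distinct,
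which is the form in which their proof uses distinctness of the observations.
We thus recover their Theorem~2.5. The substance of the extension lies in the
case $\rho\ne0$, where $f(\bfx_I)$ is in general not determined by
$\sum_{i\in I}\bT(\bx_i)$ and the factors $h(\bx_i)$.

\smallskip
For the converse we assume no algebraic form of the densities.

\begin{dfn}
A family of positive Lebesgue densities on an open convex set
$\cX\subseteq\R^d$, with $\Theta\subseteq\R^r$ open and connected, is
\emph{regular} if $\ell(\bth,\bx)=\ln g_\bth(\bx)$ satisfies one of the
following conditions:
\begin{itemize}
\item $\ell$ is $C^\infty$ and the matrix
$(\partial^2\ell/\partial\theta_j\partial x_k)$ has rank at least two
everywhere;
\item $\ell$ is real analytic and this matrix has rank at least two at some
point.
\end{itemize}
\end{dfn}

\begin{thm}\label{thm:converse}
For a regular family the following are equivalent.
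\begin{itemize}
\item[(a)] For every exchangeable $p_n$, every $\pi$ and all data distinguished
by $\pi$, all swap-stable partitions are linearly separable.
\item[(b)] For every mixture with at most three deterministic weights, every
$\pi$ with a smooth compactly supported density and all data distinguished by
$\pi$, some MAP partition is linearly separable.
\item[(c)] The family has the form \eqref{eq:family} with $|\rho|\le1$ and
\begin{equation}\label{eq:proj}
\bT(\bx)=(1,\bx)/a(\bx),\qquad\text{where $a$ is affine and positive on $\cX$.}
\end{equation}
\end{itemize}
\end{thm}
\begin{proof} See Section~\ref{sec:pconv}. \end{proof}

The rank condition excludes univariate and one-parameter families.
Theorem~\ref{thm:main} needs no such condition, but we do not classify those
families.

\subsection{Example: Student, Normal and Epanechnikov mixtures}

For $\rho>-2/d$, $\bmu\in\R^d$ and a positive definite matrix $\bLa$, let
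\begin{equation}\label{eq:ell}
g_{\bmu,\bLa}(\bx)=C_{\rho,d}\,(\det\bLa)^{-1/2}
\exp_\rho\Big\{-\tfrac12(\bx-\bmu)^\top\bLa^{-1}(\bx-\bmu)\Big\},
\qquad\bx\in\R^d.
\end{equation}
The index $\rho=0$ gives the Normal family, and $\rho=-2/(\nu+d)$ gives the
Student family with $\nu$ degrees of freedom. For $\rho>0$ the support is an
ellipsoid; $\rho=1/2$ gives the biweight and $\rho=1$ the Epanechnikov density.

\begin{thm}\label{thm:ell}
Let the component family be \eqref{eq:ell}.
\begin{itemize}
\item[(i)] Let $|\rho|\le1$, let the observations be distinct, and suppose that
under $\pi$ the conditional law of $\bmu$ given $\bLa$ has a density. Then for
every exchangeable $p_n$ all swap-stable partitions are quadratically
separable. If $\bLa$ is restricted to the multiples of a fixed matrix $\bSi_0$,
any two clusters are separated by an ellipsoid or a hyperplane.
\item[(ii)] Let $|\rho|>1$. Then there are an exchangeable $p_n$, a base
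distribution with a smooth density and distinct observations for which the MAP
partition is unique and is not quadratically separable.
\end{itemize}
\end{thm}
\begin{proof} See Section~\ref{sec:pell}. \end{proof}

Student mixtures therefore have quadratically separable MAP partitions for all
these priors if and only if $\nu+d\ge2$. This always holds for $d\ge2$, and on
the line the borderline case is the Cauchy family. The prior $p_n$ constructed
in (ii) fixes the cluster sizes; we do not claim failure for a prescribed prior
such as the Dirichlet Process.

\section{Discussion of potential applications}

When $\bT$ is real-valued, Theorem~\ref{thm:main} says that the clusters are
runs in the ordering of the data by $\bT$. If $p_n$ is proportional to a
product over the blocks, the dynamic programme of \citet{Dahl} then finds an
exact MAP partition from the marginal likelihoods of the $n(n+1)/2$ runs. This
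now applies to distinct observations and any non-atomic base distribution in,
for example, the following models:
\begin{itemize}
\item the logistic location family, where $\rho=-1/2$ and $T(x)=e^{-x}$;
\item the generalised Pareto family with unknown scale and known shape
$\xi\ge-1/2$, where $\rho=-\xi/(1+\xi)$ and $T(x)=x$.
\end{itemize}
In any dimension the theorem also describes the output of a local search by
swaps, whether or not the search reaches the global maximum.

\smallskip
\citet{RN} compare their result with Fisher's discriminant analysis. For the
Dirichlet Process, and outside the singleton clusters, the comparison can be
made explicit: one plug-in rule reproduces all the clusters at once.

\begin{prop}\label{prop:dp}
Let $\cI$ be a MAP partition in a Dirichlet Process Mixture with components
\eqref{eq:family} and $|\rho|\le1$. Suppose that $\bta$ and $B$ are
$\pi_I$-integrable for each $I\in\cI$, and put
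\[
\bar g_I(\bx)=h(\bx)\exp_\rho\big\{\bT(\bx)^\top\E_I\bta-\E_IB\big\}.
\]
If $i\in I\in\cI$ and $|I|\ge2$, then
$|I|\,\bar g_I(\bx_i)>(|I|-1)\,\bar g_I(\bx_i)\ge|J|\,\bar g_J(\bx_i)$ for every
other cluster $J$.
\end{prop}
\begin{proof} See Section~\ref{sec:pdp}. \end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pmain}

\begin{lem}\label{lem:key}
Let $I_0,J_0$ be disjoint non-empty finite sets and let $Y_m$,
$m\in I_0\cup J_0$, be measurable functions with values in $[0,\infty)$. Put
$\sigma=\sum_{i\in I_0}Y_i$ and $\sigma'=\sum_{j\in J_0}Y_j$. Let $P,P'$ be
probability measures, with expectations $\E,\E'$, such that
\begin{itemize}
\item $P$-almost surely, $\sigma\le\sigma'$ and $Y_i>0$ for all $i\in I_0$;
\item $P'$-almost surely, $\sigma'\le\sigma$ and $Y_j>0$ for all $j\in J_0$.
\end{itemize}
Suppose that
\begin{equation}\label{eq:keyhyp}
\E[Y_j/Y_i]\;\E'[Y_i/Y_j]\le1\qquad(i\in I_0,\ j\in J_0),
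\end{equation}
both factors being finite. Then each $Y_i/\sigma$, $i\in I_0$, is $P$-almost
surely constant, and each $Y_j/\sigma'$, $j\in J_0$, is $P'$-almost surely
constant.
\end{lem}

\begin{proof}
The probability vectors $u_i=Y_i/\sigma$ and $v_j=Y_j/\sigma'$ are defined
almost surely under both measures. We have $v_j/u_i\le Y_j/Y_i$ under $P$ and
$u_i/v_j\le Y_i/Y_j$ under $P'$, so
\begin{equation}\label{eq:uv}
\E[v_j/u_i]\;\E'[u_i/v_j]\le1.
\end{equation}
Set
\[
\alpha_i=\E'u_i,\qquad\beta_j=\E v_j,\qquad
M_{ij}=\E[u_iv_j],\qquad M'_{ij}=\E'[u_iv_j].
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\beta_j^2\le M_{ij}\,\E[v_j/u_i],\qquad\alpha_i^2\le M'_{ij}\,\E'[u_i/v_j].
\end{equation}
Multiplying these and using \eqref{eq:uv}, we get
\[
\alpha_i\beta_j\le\sqrt{M_{ij}M'_{ij}}\le\tfrac12(M_{ij}+M'_{ij}).
\]
The first and the last expression both sum to $1$ over $(i,j)$. Hence
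$M_{ij}=M'_{ij}=\alpha_i\beta_j$ for all $i,j$. Summing over one index shows
that $\alpha_i=\E u_i>0$ and $\beta_j=\E'v_j>0$.

Now \eqref{eq:cs} reads $\E[v_j/u_i]\ge\beta_j/\alpha_i$ and
$\E'[u_i/v_j]\ge\alpha_i/\beta_j$, and by \eqref{eq:uv} both are equalities.
Summing the first over $j$ yields $\E[1/u_i]=1/\E u_i$. Since $u\mapsto1/u$ is
strictly convex, $u_i$ is $P$-almost surely constant. The argument for $v_j$ is
symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $I\ne J$ be clusters of a swap-stable partition. Its score is positive, so
all $h(\bx_m)$ are positive. Put $k_m(\bth)=g_\bth(\bx_m)/h(\bx_m)$. For
$i\in I$ and $j\in J$, restricting the integral in \eqref{eq:score} to
$\{k_i>0\}$ gives
\[
f(\bfx_{(I\setminus\{i\})\cup\{j\}})\ge
f(\bfx_I)\,\frac{h(\bx_j)}{h(\bx_i)}\,\E_I[k_j/k_i].
\]
The same holds with $(I,i)$ and $(J,j)$ interchanged. A swap does not change
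$p_n$, so the numbers $a_{ij}=\E_I[k_j/k_i]$ and $b_{ij}=\E_J[k_i/k_j]$ are
finite and satisfy
\begin{equation}\label{eq:swap}
a_{ij}b_{ij}\le1\qquad(i\in I,\ j\in J).
\end{equation}

Suppose that $I$ and $J$ cannot be separated. Then the convex hulls of their
images under $\bT$ meet. So there are non-empty sets $I_0\subseteq I$,
$J_0\subseteq J$ and positive weights $\lambda_m$, summing to one on each of
these sets, with
\begin{equation}\label{eq:radon}
\sum_{i\in I_0}\lambda_i\bT(\bx_i)=\sum_{j\in J_0}\lambda_j\bT(\bx_j).
\end{equation}
It suffices to prove the following statement.
\begin{itemize}
\item[$(*)$] There are $m\ne m'$ and $c>0$ such that $k_m=c\,k_{m'}>0$ almost
surely under $\pi_I$ or under $\pi_J$.
\end{itemize}
Indeed, both posteriors are absolutely continuous with respect to $\pi$, and
they are equivalent to $\pi$ when all $k_m$ are everywhere positive. Thus $(*)$
contradicts Definition~\ref{dfn:dist}. Below, $i$ ranges over $I_0$ and $j$ over
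$J_0$.

\smallskip
\emph{Case $\rho=0$.} By \eqref{eq:radon},
$\prod_{i,j}(k_j/k_i)^{\lambda_i\lambda_j}=1$ identically. H\"older's
inequality gives $\prod_{i,j}a_{ij}^{\lambda_i\lambda_j}\ge1$ and
$\prod_{i,j}b_{ij}^{\lambda_i\lambda_j}\ge1$, and \eqref{eq:swap} forces
equality. The functions $k_j/k_i$ are therefore $\pi_I$-almost surely
proportional to one another. Their weighted geometric mean is $1$, so each of
them is almost surely constant. This is $(*)$.

\smallskip
\emph{Case $\rho\ne0$.} Let $L_m=1+\rho(\bT(\bx_m)^\top\bta-B)$ and
$Y_m=\lambda_m(L_m)_+=\lambda_mk_m^\rho$. By \eqref{eq:radon},
$\sum_i\lambda_iL_i=\sum_j\lambda_jL_j$ on $\Theta$. We apply
Lemma~\ref{lem:key}, with the order of the two posteriors depending on the sign
of $\rho$.

If $0<\rho\le1$, take $P=\pi_I$ and $P'=\pi_J$. Under $\pi_I$ all $L_i$ are
positive, so $\sigma=\sum_j\lambda_jL_j\le\sigma'$. The condition on $\pi_J$
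follows in the same way. Concavity of $t\mapsto t^\rho$ gives
\[
\E_I[Y_j/Y_i]\;\E_J[Y_i/Y_j]
=\E_I[(k_j/k_i)^\rho]\;\E_J[(k_i/k_j)^\rho]\le(a_{ij}b_{ij})^\rho\le1.
\]
If $-1\le\rho<0$, take $P=\pi_J$ and $P'=\pi_I$. Now all $L_m$ are positive
everywhere, $\sigma=\sigma'$, and
\[
\E_J[Y_j/Y_i]\;\E_I[Y_i/Y_j]
=\E_J[(k_i/k_j)^{|\rho|}]\;\E_I[(k_j/k_i)^{|\rho|}]
\le(a_{ij}b_{ij})^{|\rho|}\le1.
\]
In both cases the lemma applies. If $I_0$ or $J_0$ contains two elements
$m\ne m'$, its conclusion gives $(*)$. Otherwise \eqref{eq:radon} says that
$\bT(\bx_i)=\bT(\bx_j)$, so $k_i=k_j$ and $(*)$ holds again.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}\label{sec:pconv}

The implication (a)$\Rightarrow$(b) is trivial. For the statistic
\eqref{eq:proj}, an affine function of $\bT(\bx)$ is an affine function of
$\bx$ divided by $a(\bx)>0$. So (c)$\Rightarrow$(a) follows from
Theorem~\ref{thm:main}. The implication (b)$\Rightarrow$(c) is the combination
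of Lemmas~\ref{lem:mono}, \ref{lem:form} and \ref{lem:range} below, in all of
which the family is regular.

\smallskip
\textbf{Smoothing.} To refute (b) it is enough to use a finitely supported base
distribution which distinguishes the data. Replace its atoms by smooth bumps of
small radius. All scores converge as the radius tends to zero, so for a small
radius every new MAP partition is one of the old ones. The data remain
distinguished, since each continuous function
$\bth\mapsto g_\bth(\bx_i)/g_\bth(\bx_j)$, $i\neq j$, takes different values at
two of the atoms.

\begin{lem}\label{lem:mono}
If (b) holds, then every ratio $R=g_{\bth'}/g_\bth$ is monotone on every
segment in $\cX$.
\end{lem}

\begin{proof}
Suppose not. Then there are collinear points $\bz_1,\bz_2,\bz_3$, with $\bz_2$
in the middle, and a level $c\ne1$ such that $R(\bz_2)$ lies strictly on one
side of $c$ and $R(\bz_1),R(\bz_3)$ lie strictly on the other. Moving $\bz_1$
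towards $\bz_2$ if necessary, we may assume $R(\bz_1)\ne R(\bz_3)$.
Interchanging $\bth$ and $\bth'$ if necessary, we may assume $c>1$.

The range of $R$ is an interval. It contains values below $1$, because $R$ is
not constant and $\int Rg_\bth=1$. Fix two non-degenerate compact subintervals
of the range, one in $(c,\infty)$ and one in $(0,1)$. Let the data consist of
$\bz_1,\bz_2,\bz_3$, of $N$ points with $R$ in the first interval, and of $N'$
points with $R$ in the second. Choose them so that all the values
$R_i=R(\bx_i)$ are distinct. Given $N$, take $N'$ so large that
\begin{equation}\label{eq:small}
\prod_{i=1}^n\max(1/c,R_i)\le1.
\end{equation}

Use the weights $c/(1+c)$ and $1/(1+c)$, and the base distribution
$\frac12(\delta_\bth+\delta_{\bth'})$, which distinguishes the data. For
$A\subseteq[n]$ write $R_A=\prod_{i\in A}R_i$ and $V(A)=c^{-|A|}R_A$. Up to a
common factor, the score of $\{A,A^c\}$ is
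\[
\big(c^{-|A|}+c^{-|A^c|}\big)(1+R_A)(1+R_{A^c}).
\]
This covers the one-block partition too, with $A=\emptyset$. Of the eight terms
in the expansion, two are $V(A)$ and $V(A^c)$. By \eqref{eq:small}, each of the
other six is at most $1$, and $V(A)V(A^c)\le1$. Hence the score exceeds
$\max(V(A),V(A^c))$ by a number in $[0,7]$.

Let $A^*=\{i\colon R_i>c\}$. There is $r_0>1$, independent of $N$ and $N'$,
such that no $R_i/c$ lies in $(1/r_0,r_0)$. Consequently $V(A^*)\ge r_0^N$ and
$V(A)\le V(A^*)/r_0$ for $A\ne A^*$. For large $N$ the unique MAP partition is
therefore $\{A^*,(A^*)^c\}$. It puts $\bz_1,\bz_3$ in one cluster and $\bz_2$
in the other, which contradicts (b).
\end{proof}

The next lemma is an auxiliary fact of projective geometry, which we prove for
completeness. Its first step is a smooth form of the classical theorem that
maps preserving lines are projective.

\begin{lem}\label{lem:form}
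If all ratios $g_{\bth'}/g_\bth$ are monotone on all segments, then the family
has the form \eqref{eq:family}, \eqref{eq:proj} for some $\rho\in\R$.
\end{lem}

\begin{proof}
Assume first that the rank is at least two everywhere. Put
$\bF=\nabla_\bth\ell$. We write $D$ for differentiation in $\bx$ and
$\partial_j$ for $\partial/\partial\theta_j$.

\smallskip
\emph{Step 1: $\bF$ is projective in $\bx$.} For $\bm{\xi}\in\R^r$ the function
$\bm{\xi}^\top\bF(\bth,\cdot)$ is the limit of
$\{\ell(\bth+\varepsilon\bm{\xi},\cdot)-\ell(\bth,\cdot)\}/\varepsilon$, so it
is monotone on segments. Its second derivative along a line must then vanish
wherever the first one does. Thus $D^2\bF(\bv,\bv)$ is a multiple of
$D\bF(\bv)$ for every $\bv$. At a fixed point, the linear forms $l_j=DF_j$ and
the quadratic forms $Q_j=D^2F_j$ therefore satisfy $Q_jl_k=Q_kl_j$.

Two of the $l_j$, say $l_1$ and $l_2$, are independent. So $l_1$ divides $Q_1$,
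say $Q_1=2bl_1$ with $b$ linear, and then $Q_k=2bl_k$ for every $k$. By
polarisation,
\begin{equation}\label{eq:hess}
D^2\bF(\bu,\bv)=b(\bu)D\bF(\bv)+b(\bv)D\bF(\bu).
\end{equation}
This linear system determines $b$ uniquely, so $b$ is smooth in $(\bth,\bx)$.

Let $C(\bw,\bu)=(D_{\bw}b)(\bu)-b(\bw)b(\bu)$. Differentiating
\eqref{eq:hess} gives
\begin{align*}
D^3\bF(\bu,\bv,\bw)={}&C(\bw,\bu)D\bF(\bv)+C(\bw,\bv)D\bF(\bu)\\
&+2\big\{b(\bu)b(\bv)D\bF(\bw)+b(\bu)b(\bw)D\bF(\bv)
+b(\bv)b(\bw)D\bF(\bu)\big\}.
\end{align*}
Since $D^3\bF(\bv,\bv,\bu)=D^3\bF(\bu,\bv,\bv)$, we obtain
\[
2C(\bu,\bv)D\bF(\bv)=C(\bv,\bu)D\bF(\bv)+C(\bv,\bv)D\bF(\bu).
\]
For a dense set of pairs $(\bu,\bv)$ the vectors $D\bF(\bu)$ and $D\bF(\bv)$
are independent. For these pairs $2C(\bu,\bv)=C(\bv,\bu)$, and likewise
$2C(\bv,\bu)=C(\bu,\bv)$. Hence $C=0$.

In particular $Db=b\otimes b$ is symmetric. As $\cX$ is convex, $b=-D\ln a$ for
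a positive function $a(\bth,\bx)$. We normalise $a$ to be $1$ at a fixed point
of $\cX$, which makes it smooth in $(\bth,\bx)$. Now $C=0$ gives $D^2a=0$, and
\eqref{eq:hess} gives $D^2(a\bF)=0$. So $a$ and $\bM=a\bF$ are affine in $\bx$.

\smallskip
\emph{Step 2: the index.} The identity $\partial_kF_j=\partial_jF_k$ reads
\[
(\partial_kM_j-\partial_jM_k)\,a=M_j\,\partial_ka-M_k\,\partial_ja.
\]
Fix $\bth$ and regard affine functions of $\bx$ as linear forms on $\R^{d+1}$.
On the hyperplane $\{a=0\}$ we have $M_j\partial_ka=M_k\partial_ja$. Two of the
forms $M_j$ have independent restrictions to this hyperplane, since otherwise
$D\bF$ would have rank at most one. The divisibility argument of Step~1 gives a
number $\rho(\bth)$ such that each $\partial_ka-\rho(\bth)M_k$ vanishes on the
hyperplane, and so is a constant multiple of $a$. Dividing by $a$ and applying
$D$, we get
\begin{equation}\label{eq:rho}
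D\,\partial_k\ln a=\rho(\bth)\,DF_k\qquad(k\le r).
\end{equation}
This shows that $\rho(\bth)$ is smooth. Differentiating once more in $\bth$
gives $\partial_j\rho\,DF_k=\partial_k\rho\,DF_j$. The rank is at least two, so
$\nabla\rho=0$ and $\rho$ is constant.

\smallskip
\emph{Step 3: integration.} Fix $\bth_0$ and let $a_0=a(\bth_0,\cdot)$. By
\eqref{eq:rho}, $D(\ln a-\rho\ell)$ does not depend on $\bth$. Therefore
$a(\bth,\cdot)=c(\bth)\,a_0\,(g_\bth/g_{\bth_0})^\rho$ with $c(\bth)>0$. Write
$\ln_\rho y=(y^\rho-1)/\rho$ and $\ln_0=\ln$. We claim that
\begin{equation}\label{eq:affine}
a_0\,\ln_\rho(g_\bth/g_{\bth_0})\quad\text{is affine in $\bx$ for every $\bth$.}
\end{equation}
For $\rho\ne0$ this is immediate. For $\rho=0$ the map
$a_0\nabla_\bth\ell=\bM/c(\bth)$ is affine in $\bx$, and we integrate it along
a path from $\bth_0$ to $\bth$. Statement \eqref{eq:affine} is the required
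representation, with $h=g_{\bth_0}$, $B=0$ and denominator $a_0$.

\smallskip
In the analytic case, apply Steps 1--3 on a product of two small balls on which
the rank is at least two. The Hessian in $\bx$ of the function in
\eqref{eq:affine} is analytic on $\Theta\times\cX$, so it vanishes everywhere.
Suppose that $a_0$ had a zero in $\cX$. All the affine functions in
\eqref{eq:affine} would then vanish on $\{a_0=0\}\cap\cX$ and would be constant
multiples of $a_0$. The ratios $g_\bth/g_{\bth_0}$ would not depend on $\bx$,
contrary to the rank condition. Hence $a_0>0$ on $\cX$.
\end{proof}

\begin{lem}\label{lem:range}
If the family has the form \eqref{eq:family}, \eqref{eq:proj} with $|\rho|>1$,
then (b) fails.
\end{lem}

\begin{proof}
We construct collinear data for which every MAP partition isolates an interior
point.

\smallskip
\emph{The base distribution.} Choose $(\bth_0,\bx_0)$ at which the rank is at
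least two and $\nabla_\bth\ell\ne0$. Choose $\bv$ such that
$\nabla_\bth D_{\bv}\ell$ is not parallel to $\nabla_\bth\ell$ there. By
\eqref{eq:family} and \eqref{eq:proj}, for small $t$,
\[
g_\bth(\bx_0+t\bv)=k(t)\,w(\bth)\,e_\bth(t),\qquad
e_\bth(t)=\exp_\rho\{s(\bth)t\},
\]
where $k(0)=1$, $w(\bth)=g_\bth(\bx_0)$ and
$s(\bth)=D_{\bv}\ell(\bth,\bx_0)-k'(0)$. The map $(\ln w,s)$ is a submersion at
$\bth_0$. So there are $\bth_+,\bth_-$ and $\delta>0$ with
\[
s(\bth_\pm)=s(\bth_0)\pm\delta,\qquad w(\bth_+)=w(\bth_-)=\beta\,w(\bth_0),
\]
where $\beta\in(1/2,1)$ if $\rho>1$, and $\beta\in(1,2)$ if $\rho<-1$.

Let $\pi$ be carried by these three points, with equal masses at $\bth_\pm$.
Let $Q\propto w\pi$ and $Q'\propto w^{n-1}\pi$ be probability measures, and let
$\tau,\tau'$ be the masses they give to $\{\bth_+,\bth_-\}$. Choose $\pi$ so
that $0<\tau<(|\rho|-1)/(|\rho|+1)$. As $n\to\infty$, the mass $\tau'$ tends to
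$0$ if $\rho>1$, and to $1$ if $\rho<-1$. In either case we can fix $n\ge3$
with
\begin{equation}\label{eq:neg}
\Delta:=(1-\rho)\tau+(1+\rho)\tau'<0.
\end{equation}

\smallskip
\emph{The cluster sizes.} Take three weights equal to $1/3$. Then $p_n$ equals
$3^{1-n}$ for one block, $2\cdot3^{1-n}$ for two or three blocks, and $0$
otherwise. If all observations equal $\bx_0$, a block of size $j$ has marginal
likelihood $m_j=\int w^jd\pi$. This sequence is strictly log-convex and
$m_0=1$. Merging two of three blocks therefore strictly increases the score,
and among two-block partitions the sizes $(1,n-1)$ are strictly best. Also
$m_n\le(\max w)\,m_{n-1}<2m_1m_{n-1}$, the maximum being over the three atoms.
So every MAP partition has sizes $(1,n-1)$. By continuity this remains true for
all data close enough to $\bx_0$.

\smallskip
\emph{The singleton.} Let $\bx_i=\bx_0+t_i\bv$, where $t_1=-\varepsilon$,
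$t_2=\varepsilon$ and $t_3=\dots=t_n=0$. The score of the partition isolating
$i$ is proportional to $\varphi_\varepsilon(t_i)$, where
\[
\varphi_\varepsilon(t)=\E_Q[e_\bth(t)]\;
\E_{Q'}\big[e_\bth(\varepsilon)e_\bth(-\varepsilon)/e_\bth(t)\big].
\]
We have $e_\bth(t)^{\pm1}=1\pm st+\frac12(1\mp\rho)s^2t^2+O(t^3)$. Under $Q$
and $Q'$ the variable $s$ has the same mean, and its variances are
$\delta^2\tau$ and $\delta^2\tau'$. Hence
$\varphi_0(t)=1+\frac12\Delta\delta^2t^2+O(t^3)$. Since
$e_\bth(\varepsilon)e_\bth(-\varepsilon)=1+O(\varepsilon^2)$, the derivative of
$\varphi_\varepsilon-\varphi_0$ is $O(\varepsilon^2)$ uniformly near $t=0$. By
\eqref{eq:neg}, for small $\varepsilon>0$,
\[
\varphi_\varepsilon(\pm\varepsilon)-\varphi_\varepsilon(0)
=\tfrac12\Delta\delta^2\varepsilon^2+O(\varepsilon^3)<0.
\]

Every MAP partition thus isolates an index $i\ge3$. This persists when
$t_3,\ldots,t_n$ are moved slightly to distinct values in
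$(-\varepsilon,\varepsilon)$. The data are then distinguished by $\pi$, because
$\exp_\rho(st)/\exp_\rho(st')$ is injective in $s$ for $t\ne t'$. The singleton
lies between two points of the other cluster, so (b) fails.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ell}}\label{sec:pell}

\begin{proof}[Proof of (i)]
The family has the form \eqref{eq:family} with $\bT(\bx)=(\bx,\bx\bx^\top)$. In
the restricted case we may take $\bT(\bx)=(\bx,\bx^\top\bSi_0^{-1}\bx)$. By
Theorem~\ref{thm:main}, it remains to check that $\pi$ distinguishes the data.

Fix $\bLa$, $c>0$ and $\bx\ne\by$, and let
$Q_{\bx}(\bmu)=(\bx-\bmu)^\top\bLa^{-1}(\bx-\bmu)$. Suppose that
$g_{\bmu,\bLa}(\bx)=c\,g_{\bmu,\bLa}(\by)>0$. If $\rho=0$ or $c=1$, this fixes
the value of $Q_{\bx}-Q_{\by}$, a non-constant affine function of $\bmu$.
Otherwise $2-\rho Q_{\bx}=c^\rho(2-\rho Q_{\by})$, which is an equation in
$\bmu$ with a non-zero quadratic part. In both cases the solutions form a
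Lebesgue null set. Integrating over $\bLa$ completes the proof.
\end{proof}

\begin{proof}[Proof of (ii)]
\emph{Three components.} Let $L_t(\bx)=1+t(1-\|\bx\|^2)$, where
$t\in(0,\infty)$ if $\rho>1$ and $t\in(-1,0)$ if $\rho<-1$. After
normalisation, $(L_t)_+^{1/\rho}$ is a density of the form \eqref{eq:ell}. The
normalising integral is
\[
Z(t)=\mathrm{const}\cdot(1+t)^{1/\rho+d/2}\,|t|^{-d/2}.
\]
It tends to infinity at both ends of the range of $t$, and its only critical
point is $t=\rho d/2$. Hence there are $t_0$ and $\delta>0$ with
$Z(t_0-\delta)=Z(t_0+\delta)>Z(t_0)$. Denote the densities corresponding to
$t_0$ and $t_0\pm\delta$ by $g_0$ and $g_\pm$.

All observations will lie on one coordinate axis, which we identify with $\R$,
and all three densities will be positive at them. At such points
\[
\frac{g_\pm(x)}{g_0(x)}=c\,\{1\pm\delta u(x)\}^{1/\rho},\qquad
u(x)=\frac{1-x^2}{L_{t_0}(x)},\qquad c=\frac{Z(t_0)}{Z(t_0+\delta)}<1.
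\]
Note that $u(\pm1)=0$, $u(0)>0$, and $u<0$ to the right of $1$.

\smallskip
\emph{Reduction to the choice of a pair.} Let $\pi$ give mass $1/2$ to $g_0$
and masses $\omega_\pm/2$ to $g_\pm$, where $\omega_++\omega_-=1$. Let $\zeta$
equal $\pm\delta$ with probabilities $\omega_\pm$, and put
\[
K(x,x')=\E\big[\{1+\zeta u(x)\}^{1/\rho}\{1+\zeta u(x')\}^{1/\rho}\big].
\]
The data occupy four sites $-1<0<1<y$. One site, at which $g_\pm<g_0$, carries
$N$ observations, and each of the others carries one. Let $p_n$ be uniform on
the partitions with block sizes $(2,n-2)$.

The large block contains at least $N-2$ of the repeated observations. So, as
$N\to\infty$, the score of a partition whose small block sits at $x,x'$ is a
common factor times
\[
\{1+c^2K(x,x')\}\{1+o(1)\}.
\]
We now make $K$ strictly largest, among the available pairs, at a pair which
interlaces the other two sites.

\smallskip
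\emph{Case $\rho<-1$.} Let $\kappa=-1/\rho\in(0,1)$ and $y=2$, and repeat the
site $1$. Take $\omega_\pm$ proportional to
$\{(1\pm\delta u(0))(1\pm\delta u(2))\}^\kappa$. Let $\zeta'$ be uniform on
$\{-\delta,\delta\}$. By Jensen's inequality,
\begin{align*}
K(0,\pm1)/K(0,2)&=\E\{1+\zeta'u(2)\}^\kappa<1,\\
K(2,\pm1)/K(0,2)&=\E\{1+\zeta'u(0)\}^\kappa<1,\\
K(1,\pm1)/K(0,2)&=\E\big\{(1+\zeta'u(0))(1+\zeta'u(2))\big\}^\kappa
\le\{1+\delta^2u(0)u(2)\}^\kappa<1.
\end{align*}
The best pair is $\{0,2\}$.

\smallskip
\emph{Case $\rho>1$.} Here $K(-1,1)=1$. For $\omega_+=1/2$, strict concavity
gives $K(0,\pm1)=\E\{1+\zeta u(0)\}^{1/\rho}<1$. Fix $\omega_+$ slightly above
$1/2$, so that this inequality persists and $\E\zeta>0$. As $y\downarrow1$ we
have $u(y)\to0$ from below, $K(0,y)\to K(0,1)<1$, and
\[
K(\pm1,y)=1+\frac{\E\zeta}{\rho}\,u(y)+O(u(y)^2),\qquad
K(y,y)=1+\frac{2\,\E\zeta}{\rho}\,u(y)+O(u(y)^2).
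\]
Moreover $g_\pm(y)/g_0(y)\to c<1$. Fix $y$ close enough to $1$ and repeat this
site. The best pair is $\{-1,1\}$.

\smallskip
In both cases, for large $N$ the MAP partition is unique and its two clusters
alternate along $-1,0,1,y$. A quadratic polynomial cannot change sign three
times on a line, so this partition is not quadratically separable. The
densities \eqref{eq:ell} are jointly continuous in $(\bmu,\bLa,\bx)$. We may
therefore move $N-1$ of the repeated observations slightly, to make the data
distinct, and replace the atoms of $\pi$ by smooth bumps, without changing the
MAP partition.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dp}}\label{sec:pdp}

Move $i$ from $I$ to $J$, as in the collapsed Gibbs sampler \citep{Neal}. The
prior probability is multiplied by $|J|/(|I|-1)$. Furthermore,
\[
f(\bfx_{J\cup\{i\}})=f(\bfx_J)\,\E_J[g_\bth(\bx_i)],\qquad
f(\bfx_{I\setminus\{i\}})\ge f(\bfx_I)\,\E_I[1/g_\bth(\bx_i)].
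\]
The score cannot increase, so
$|J|\,\E_J[g_\bth(\bx_i)]\,\E_I[1/g_\bth(\bx_i)]\le|I|-1$. Since $\rho\le1$,
the function $\exp_\rho$ is convex on its domain. Since $\rho\ge-1$, the
function $1/\exp_\rho$ is convex on $\{1+\rho u>0\}$. Under $\pi_I$ the
argument of $\exp_\rho$ at $\bx_i$ lies in this interval almost surely, so
$\bar g_I(\bx_i)>0$. Jensen's inequality gives
$\E_J[g_\bth(\bx_i)]\ge\bar g_J(\bx_i)$ and
$\E_I[1/g_\bth(\bx_i)]\ge1/\bar g_I(\bx_i)$, and the claim follows.\qed

\end{document}
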